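# The Price of Separation in Constrained LQG: Sensor-Independent Stochastic MPC with Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the separation principle survives in linear-quadratic-Gaussian (LQG) control with $M$ two-sided linear constraints over a finite horizon. We construct a stochastic model predictive controller that is designed without any sensor or noise model and receives only the current output of a Kalman filter, including its covariance. It is compared with all causal policies, nonlinear ones included, that know the whole time-varying sensor in advance, respect a given cost budget, and satisfy the constraints shrunk by a factor $\gamma$.

For individual constraints in mean–standard deviation form, which coincide with chance constraints for affine policies, $\gamma=\sqrt{\tfrac12\ln M}+O(1)$ suffices to satisfy the original constraints and to match the cost of these policies up to any fixed fraction of the budget. For a joint chance constraint with risk $\delta\in[1/M,1/10]$, $\gamma=O(\ln M)$ suffices, with an additional cost factor $1+O(\sqrt\delta)$. Over time-varying plants, the first bound is optimal including its leading constant, and the second is optimal in order. The controller equals the LQG controller whenever the latter satisfies the shrunk constraints.

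## I. Introduction

The separation principle makes LQG control modular. The regulator is computed from the plant and the cost, and it remains optimal with the Kalman filter (KF) of any sensor. If measurements are later delayed, lost or degraded, only the filter has to react.

Constraints break this modularity. The feedback that is appropriate now depends on how much constraint margin future estimation errors will use. Output feedback stochastic model predictive control (SMPC) therefore builds future covariances into the design, and its guarantees are tied to the assumed sensor. In this paper we ask how much margin must be given up for one controller to work with every sensor. We call this margin the price of separation.

*Related Work:* Estimation uncertainty enters the SMPC design in [3], [4]. Muntwiler, Wabersich, Miklos and Zeilinger [1], whose paper is our starting point, combine a KF with indirect feedback SMPC [2]. They prove closed-loop chance constraint satisfaction and show that a suitable design reproduces LQG when LQG is feasible. Their tightening is computed from a known sensor, and they give no performance bound for active constraints.

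Ridderhof et al. [5] point out that active chance constraints prevent an independent design of the controller. Optimization over affine policies [5]–[7] and averaged performance results [8] use a known noise model. Distributionally robust designs such as [9] protect against a prescribed set of models, whereas we compete with the best policy for the model that actually occurs. The certainty equivalence bounds of [10], [11] rely on smoothness and do not provide chance constraint satisfaction.

We use several known ideas. The controller has the affine disturbance feedback form [12]. Exponential prices [13], adversaries with nested sets [14], and the splitting of time into blocks [15] come from online load balancing, where logarithmic ratios are classical. Three features of the control problem need new arguments. Loads are quadratic in the decisions, which changes the optimal constant. A nonlinear policy that meets a chance constraint need not have small variances. Finally, a lower bound must hold for one known plant, in which later inputs might undo earlier decisions.

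*Contribution:* Section III presents a sensor-independent SMPC that solves one convex program per step.

- For individual constraints in mean–standard deviation form, it needs only the factor $\sqrt{\tfrac12\ln M}+O(1)$ (Theorem 1). With a cost tolerance of 10% of the budget, this factor is below $3.8$ for $M=10^3$ and below $4.4$ for $M=10^6$, for every plant.
- For a joint chance constraint, it competes with all nonlinear policies at a logarithmic factor (Theorem 2).
- For controllable time-invariant plants and benchmark policies with bounded second moments, a receding horizon version satisfies individual constraints for all time (Corollary 1).

Section IV shows that LQG is recovered (Theorem 3). Section V proves matching lower bounds for Theorems 1 and 2, in examples where the only unknown is which measurements arrive one step late (Theorem 4).

## II. Problem Formulation

For $k=0,\dots,T-1$, consider

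$$x(k+1)=A_kx(k)+B_ku(k)+w_x(k),\qquad y(k)=C_kx(k)+w_y(k).\tag{1}$$

The vectors $x(0)\sim\mathcal N(\mu,\Sigma^{x_0})$, $w_x(k)\sim\mathcal N(0,\Sigma^{w_x}_k)$ and $w_y(k)\sim\mathcal N(0,\Sigma^{w_y}_k)$ are independent. Covariances may be singular. A *policy* $\pi$ chooses $u(k)$ as a measurable function of $y(0),\dots,y(k)$. Its cost is

$$J(\pi)=\mathbb E\Big[\|x(T)\|_P^2+\sum_{k=0}^{T-1}\|x(k)\|_Q^2+\|u(k)\|_R^2\Big],\qquad P,Q\succeq0,\ R\succ0 .$$

Its *excess cost* is $D(\pi)=J(\pi)-J_{\rm LQG}$, where $J_{\rm LQG}$ is the unconstrained optimum.

The constrained quantities are $z_i=h_i^\top x(k_i)+g_i^\top u(k_i)$, $i=1,\dots,M$. Thus $M$ counts constraints over the whole horizon. We consider two specifications at a scale $\rho>0$. The *individual* specification is

$$|\mathbb Ez_i|+c_i\,\mathrm{sd}(z_i)\le\rho,\qquad i=1,\dots,M,\tag{2}$$

where sd is the standard deviation and $c_i$ is the standard normal quantile of $p_i\in(\tfrac12,1)$. For Gaussian $z_i$, and hence for every affine policy, (2) is equivalent to the two half-space chance constraints $\Pr(\pm z_i\le\rho)\ge p_i$. For other policies it is a condition on moments. The *joint* specification is

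$$\Pr\big(\max_i|z_i|\le\rho\big)\ge1-\delta,\qquad 0<\delta\le\tfrac1{10}.\tag{3}$$

The *plant data* are $(A_k,B_k)_k$, $\mu$, the cost weights and the constraints. A *scenario* is an arbitrary choice of $\Sigma^{x_0}$ and of the sequences $(C_k,\Sigma_k^{w_x},\Sigma_k^{w_y})_k$.

**Definition 1 (Separated Controller).** A separated controller is chosen without knowledge of the scenario. It computes $u(k)$ from $y(0),\dots,y(k)$ and the scenario data up to time $k$.

Our controller uses this information only through the KF. Our lower bounds allow any use of it.

**Definition 2 (Achieved Factor).** Fix a specification, a cost budget $\bar D>0$ and a tolerance $\eta\in(0,1)$. Let $\theta=1$ for (2), and $\theta=1-\sqrt{3\delta}-2\delta\ge\frac14$ for (3). A separated controller $\kappa$ *achieves the factor* $\gamma$ if the following holds in every scenario. Whenever a policy $\pi$ satisfies the specification at scale $1/\gamma$ with $D(\pi)\le\bar D$, the controller satisfies it at scale $1$ and

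$$D(\kappa)\le D(\pi)/\theta+\eta\bar D .$$

The benchmark $\pi$ may be nonlinear and may be designed for the entire scenario. The *price of separation* is the infimum of the factors that can be achieved for all plant data with $M$ constraints and all budgets.

**Remark 1 (One-Sided Constraints).** Two-sidedness cannot be dropped. Let $x(1)=u(0)+w_x(0)$ with cost $u(0)^2$, and require only $\mathbb Ex(1)+c\,\mathrm{sd}(x(1))\le\rho$. Let the noise variance become known only after $u(0)$ is applied, for instance by delaying the noise and the constraint by one step. The noise-free scenario forces $|\mathbb Eu(0)|\le\sqrt{\eta\bar D}$. If instead the noise has standard deviation $\sqrt{\bar D}/c$, the input $-\sqrt{\bar D}$ is feasible at every scale. The controller then fails at scale $1$ once $(1-\sqrt\eta)\sqrt{\bar D}>1$.

## III. Sensor-Independent SMPC and Kalman Filtering

The controller follows a nominal trajectory and plans a response to each new correction of the state estimate. It records how much variance these responses have placed on each constraint. Further variance is charged at a price that grows with this record.

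### A. State Estimator and Responses

We recall standard facts on LQG control [18]. The KF computes $\hat x(k)=\mathbb E[x(k)\mid y(0),\dots,y(k)]$, and

$$\hat x(0)=\mu+\nu(0),\qquad \hat x(k+1)=A_k\hat x(k)+B_ku(k)+\nu(k+1).\tag{4}$$

The corrections $\nu(k)$, the errors $\Delta(k)=x(k)-\hat x(k)$ and the $\sigma$-algebras generated by the measurements do not depend on the policy. The vectors $\nu(k)$ and $\Delta(k)$ are centered and jointly Gaussian. Moreover, $\nu(k)$ is independent of the measurements before time $k$, and $\Delta(k)$ is independent of those up to time $k$. Completing squares gives

$$D(\pi)=\sum_{k=0}^{T-1}D_k(\pi),\qquad D_k(\pi)=\mathbb E\|u(k)-K_k\hat x(k)\|_{W_k}^2 .\tag{5}$$

Here $K_k$ are the LQR gains and $W_k=R+B_k^\top P_{k+1}B_k\succ0$, with $P_k$ the Riccati matrices. Both depend only on the plant data.

At time $t$ the KF supplies the covariance of $\nu(t)$. Factor it as $L_tL_t^\top$ with $L_t$ of full column rank, and write $\nu(t)=L_t\xi(t)$. The vectors $\xi(t)$ are independent and standard normal. A *response at time $t$* is a sequence of matrices with

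$$X_{t|t}=L_t,\qquad X_{k+1|t}=A_kX_{k|t}+B_kU_{k|t}\quad(k\ge t),\tag{6}$$

and $X_{k|t}=0$, $U_{k|t}=0$ for $k<t$. Given standard deviation budgets $b_1,\dots,b_M>0$, we summarize a response by $d=(d_0,d_1,\dots,d_M)$, where

$$d_0=\big(W_k^{1/2}(U_{k|t}-K_kX_{k|t})\big)_{k\ge t},\qquad d_i=\frac{h_i^\top X_{k_i|t}+g_i^\top U_{k_i|t}}{b_i}.\tag{7}$$

We write $|\cdot|$ for the Euclidean or Frobenius norm. Then $|d_0|^2$ is the excess cost of the response, and $b_i^2|d_i|^2$ is the variance it adds to $z_i$. The tuples (7) form an affine set $\mathcal A_t$, which is known at time $t$.

### B. Constraint Tightening by Variance Prices

Set

$$\lambda=\frac{M}{\eta\bar D},\qquad \Lambda=M\Big(1+\frac1{2\eta}\Big),\qquad \Gamma=\sqrt{\tfrac12\ln\Lambda+\tfrac{13}4}.\tag{8}$$

Define the price $f$, its average $\omega$ and the penalty $\Psi$ by

$$f(s)=\begin{cases}0,&s\le1,\\ \min\{e^{2(s-1)},\Lambda\},&s>1,\end{cases}$$

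$$\omega(S,a)=\int_0^1f(S+\tau a)\,d\tau,\qquad \Psi(S,a)=\int_0^a\omega(S,s)\,ds .$$

Since $f$ is nonnegative and nondecreasing, $\Psi(S,\cdot)$ is convex and nondecreasing. Hence $v\mapsto\Psi(S,|v|^2)$ is convex. It is also differentiable, with gradient $2\omega(S,|v|^2)v$. For $v\neq0$ this follows from the continuity of $\omega(S,\cdot)$ on $(0,\infty)$, and for $v=0$ from $0\le\Psi(S,a)\le\Lambda a$.

### C. MPC Formulation

Let $b_0>0$ be a bound on the means. The nominal trajectory is computed once from

$$\begin{aligned}\min_{\bar x,\bar u}\ &\sum_k\|\bar u(k)-K_k\bar x(k)\|_{W_k}^2\\ \text{s.t. }\ &\bar x(0)=\mu,\quad \bar x(k+1)=A_k\bar x(k)+B_k\bar u(k),\\ &|h_i^\top\bar x(k_i)+g_i^\top\bar u(k_i)|\le b_0,\quad i=1,\dots,M.\end{aligned}\tag{9}$$

Starting from $S_i^{-1}=0$, the controller solves at each time $t$

$$d^t=\arg\min_{d\in\mathcal A_t}\ \lambda|d_0|^2+\sum_{i=1}^M\Psi\big(S_i^{t-1},|d_i|^2\big),\qquad S_i^t=S_i^{t-1}+|d_i^t|^2 .\tag{10}$$

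With $U_{k|t}$ the optimal responses, it applies

$$u(k)=\bar u(k)+\sum_{t\le k}U_{k|t}\,\xi(t).\tag{11}$$

The map from $(U_{k|t})_{k\ge t}$ to $d_0$ is an affine bijection. Thus (10) is a strictly convex and coercive program, and it has a unique solution at every step of every scenario.

### D. Feasibility and Constraint Satisfaction

The first lemma compares the online choices (10) with choices made in hindsight.

**Lemma 1 (Variance Allocation).** *Suppose that there are $\tilde d^t\in\mathcal A_t$ with $\sum_t|\tilde d_i^t|^2\le1$ for $i=1,\dots,M$ and $\tilde E:=\sum_t|\tilde d_0^t|^2\le\bar D$. Then*

$$S_i:=\sum_t|d_i^t|^2\le\tfrac12\ln\Lambda+\tfrac94,\qquad E:=\sum_t|d_0^t|^2\le\tilde E+\eta\bar D .$$

*Proof.* Let $\omega_i^t=\omega(S_i^{t-1},|d_i^t|^2)$. Optimality of $d^t$ in the direction $\tilde d^t-d^t$ gives

$$\lambda|d_0^t|^2+\sum_i\omega_i^t|d_i^t|^2=\lambda\langle d_0^t,\tilde d_0^t\rangle+\sum_i\omega_i^t\langle d_i^t,\tilde d_i^t\rangle .\tag{12}$$

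The number $\omega_i^t$ is the mean of $f$ over $[S_i^{t-1},S_i^t]$, an interval of length $|d_i^t|^2$. Together with Jensen's inequality, this yields

$$\sum_t\omega_i^t|d_i^t|^2=\int_0^{S_i}f,\qquad \sum_t(\omega_i^t)^2|d_i^t|^2\le\int_0^{S_i}f^2 .$$

Sum (12) over $t$ and apply the Cauchy–Schwarz inequality in $t$, separately for each component. We obtain

$$\lambda\Big(E-\sqrt{E\tilde E}\Big)+\sum_i\chi(S_i)\le0,\qquad \chi(S):=\int_0^Sf-\Big(\int_0^Sf^2\Big)^{1/2}.\tag{13}$$

Let $s_0=\frac12\ln\Lambda$. For $S\le1$ we have $\chi(S)=0$. For $S=1+s$ with $0\le s\le s_0$,

$$\chi(S)=\tfrac12(e^{2s}-1)-\tfrac12\sqrt{e^{4s}-1}\ge-\tfrac12 .$$

For $S=1+s_0+s$ with $s\ge0$, we have $\int_0^Sf=\frac12(\Lambda-1)+\Lambda s$ and $\int_0^Sf^2\le\Lambda^2(\frac14+s)$. Hence

$$\chi(S)\ge-\tfrac12+\Lambda\varphi(s),\qquad \varphi(s):=\tfrac12+s-\sqrt{\tfrac14+s}.$$

The function $\varphi$ is nondecreasing, with $\varphi(0)=0$ and $\varphi(\frac54)>\frac12$. With $s_i=\max\{S_i-1-s_0,0\}$, inequality (13) implies

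$$\lambda\Big(E-\sqrt{E\tilde E}\Big)+\Lambda\sum_i\varphi(s_i)\le\frac M2 .$$

Using $E-\sqrt{E\tilde E}\ge\frac12(E-\tilde E)$ gives $E\le\tilde E+M/\lambda=\tilde E+\eta\bar D$. Using instead $E-\sqrt{E\tilde E}\ge-\tilde E/4$ gives

$$\Lambda\varphi(s_i)\le\frac M2+\frac{M}{4\eta}=\frac\Lambda2,$$

so $s_i<\frac54$. ∎

**Lemma 2 (Closed-Loop Moments).** *Fix a scenario. Suppose that a policy $\pi$ satisfies $|\mathbb Ez_i|\le b_0$ and $\mathrm{sd}(z_i)\le b_i$ for all $i$, and $D(\pi)\le\bar D$. Then (9) is feasible. Under (11), the closed loop is Gaussian and satisfies*

$$|\mathbb Ez_i|\le b_0,\qquad \mathrm{sd}(z_i)\le\Gamma b_i,\qquad D\le D(\pi)+\eta\bar D .$$

*Proof.* The mean trajectory of $\pi$ is feasible in (9). Let $D^{\rm m}$ be its objective value. Under $\pi$, define

$$\tilde X_{k|t}=\mathbb E[\hat x(k)\xi(t)^\top],\qquad \tilde U_{k|t}=\mathbb E[u(k)\xi(t)^\top].\tag{14}$$

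These matrices vanish for $k<t$ and satisfy (6) by (4). They therefore define some $\tilde d^t\in\mathcal A_t$.

Put $\hat z_i=h_i^\top\hat x(k_i)+g_i^\top u(k_i)$. For every policy of finite cost,

$$\mathrm{Var}\,z_i=\mathrm{Var}\,\hat z_i+\mathrm{Var}\big(h_i^\top\Delta(k_i)\big).\tag{15}$$

Under $\pi$, both terms are at most $b_i^2$, and the second does not depend on the policy. The constant $1$ and the components of all $\xi(t)$ are orthonormal. Bessel's inequality and (5) thus give

$$\sum_t|\tilde d_i^t|^2\le1,\qquad D^{\rm m}+\sum_t|\tilde d_0^t|^2\le D(\pi),$$

and Lemma 1 applies.

Under (11), induction in (4) gives $\hat x(k)=\bar x(k)+\sum_{t\le k}X_{k|t}\xi(t)$. The coefficients are deterministic in a fixed scenario, so the closed loop is Gaussian with mean $(\bar x,\bar u)$. By (15), $\mathrm{Var}\,z_i\le b_i^2(S_i+1)\le\Gamma^2b_i^2$. The excess cost is the value of (9) plus $E$, which is at most $D^{\rm m}+\tilde E+\eta\bar D$. ∎

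**Theorem 1 (Individual Constraints).** *For all plant data, the controller (9)–(11) with $b_0=1/\gamma$ and $b_i=1/(c_i\gamma)$ achieves, for specification (2), the factor*

$$\gamma=1+\sqrt{\tfrac12\ln\!\Big(M+\frac M{2\eta}\Big)+\tfrac{13}4}.$$

*In particular, whenever a benchmark policy as in Definition 2 exists, the closed loop satisfies $\Pr(\pm z_i\le1)\ge p_i$ for all $i$.*

*Proof.* A benchmark policy satisfies the hypotheses of Lemma 2. Hence the cost bound holds, and $|\mathbb Ez_i|+c_i\,\mathrm{sd}(z_i)\le(1+\Gamma)/\gamma=1$ with $z_i$ Gaussian. ∎

**Remark 2 (Scope).** Lemma 2 also covers the nonlinear controller of [1] as a benchmark. Suppose it is designed for the two-sided chance constraints at scale $\rho$, with $c_i\ge1$. Then $z_i$ is a centered Gaussian error with some standard deviation $\sigma_i$, plus a nominal term bounded by $\rho-c_i\sigma_i$. Hence $\mathbb Ez_i^2\le\rho^2$, and we may take $b_0=b_i=\rho$.

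Random scenarios that are independent of the normalized noises, such as exogenous packet losses, are covered by conditioning on the scenario. Sensors that depend on the state or input are not covered.

### E. Joint Chance Constraints

A policy that satisfies (3) may behave arbitrarily on the failure event, so its variances need not be small. We extract an affine policy from its behavior on the safe event alone.

**Lemma 3 (Affine Benchmark).** *Let $\pi$ have finite cost and satisfy (3) at scale $\rho$, and let $\theta=1-\sqrt{3\delta}-2\delta$. Then some affine policy $\pi'$ satisfies $\mathbb Ez_i^2\le\rho^2/\theta$ for all $i$, and $D(\pi')\le D(\pi)/\theta$.*

*Proof.* Let $\varepsilon_0,\dots,\varepsilon_{T-1}$ be the standardized output innovations, which generate the measurement $\sigma$-algebras. Add an independent standard normal block $\varepsilon_T$ such that $x(0)$ and all noises are affine in these vectors. Put $\varepsilon_{-1}=1$ and stack all blocks into $\varepsilon$, so that $\mathbb E[\varepsilon\varepsilon^\top]=I$.

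Let $\mathcal E$ be the event $\max_i|z_i|\le\rho$ under $\pi$. Write $q=\Pr(\mathcal E)\ge1-\delta$ and $\mathbb Q=\Pr(\cdot\mid\mathcal E)$. Define

$$\beta_{-1}=0,\qquad \beta_t=\mathbb E_{\mathbb Q}[\varepsilon_t\mid\varepsilon_{-1},\dots,\varepsilon_{t-1}]\quad(t\ge0).$$

A law with mean $\beta$ has relative entropy at least $|\beta|^2/2$ with respect to the standard normal law. The chain rule for relative entropy, used as in [16], therefore gives

$$\sum_t\mathbb E_{\mathbb Q}|\beta_t|^2\le2\ln(1/q).\tag{16}$$

The blocks $\varepsilon_t-\beta_t$ are mutually orthogonal under $\mathbb Q$. Each has a nonsingular second moment matrix, because $\mathbb Q$ has a density. Normalizing each block gives a vector $e$ with $\mathbb Q$-orthonormal components. The square matrix $F=\mathbb E_{\mathbb Q}[\varepsilon e^\top]$ is block lower triangular.

Fix a unit vector $a$. Then $|F^\top a|$ is the norm of the $L^2(\mathbb Q)$ projection of $a^\top\varepsilon$ onto the span of the components of $e$. This span contains $a^\top(\varepsilon-\beta)$, so (16) implies

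$$|F^\top a|^2\ge\mathbb E_{\mathbb Q}(a^\top\varepsilon)^2-2\ln(1/q).$$

Under the original measure, $a^\top\varepsilon$ is Gaussian with second moment $1$ and fourth moment at most $3$. Thus $\mathbb E[(a^\top\varepsilon)^2\mathbf 1_{\mathcal E}]\ge1-\sqrt{3\delta}$. Since $q\ln(1/q)\le1-q\le\delta$, we get $q|F^\top a|^2\ge\theta$. Hence $F$ is invertible, and its inverse has squared operator norm at most $q/\theta$.

For $Y\in L^2(\mathbb Q)$, define

$$\mathcal LY=\mathbb E_{\mathbb Q}[Ye^\top]\,F^{-1}\varepsilon .$$

This linear map has three properties.

1. It fixes every linear function of $\varepsilon$, by the definition of $F$.
2. If $Y$ depends only on the blocks up to $k$, so does $\mathcal LY$. Indeed, $\mathbb E_{\mathbb Q}[Ye_t^\top]=0$ for $t>k$, and $F^{-1}$ is block lower triangular.
3. By Bessel's inequality, $\mathbb E(\mathcal LY)^2\le(q/\theta)\,\mathbb E_{\mathbb Q}Y^2=\mathbb E[Y^2\mathbf 1_{\mathcal E}]/\theta$.

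By property 2, the inputs $\mathcal Lu(k)$ define a causal affine policy $\pi'$. Both $z_i$ and $W_k^{1/2}(u(k)-K_k\hat x(k))$ are linear in the inputs and $\varepsilon$. By property 1, their values under $\pi'$ are obtained by applying $\mathcal L$ to their values under $\pi$. Property 3 gives both bounds. ∎

**Theorem 2 (Joint Constraint).** *Let $\Gamma'=\sqrt{\frac12\ln(M+2M/\eta)+\frac{13}4}$ and*

$$\gamma=2+2\Gamma'\sqrt{2\ln(M/\delta)} .$$

*For all plant data, the controller (9)–(11) achieves the factor $\gamma$ for specification (3), when $b_0=b_i=2/\gamma$ and $(\bar D,\eta)$ is replaced by $(4\bar D,\eta/4)$ in (8).*

*Proof.* Apply Lemma 3 to a benchmark policy $\pi$. Since $\theta\ge\frac14$, the policy $\pi'$ satisfies the hypotheses of Lemma 2 with the stated parameters. The closed loop therefore has excess cost at most $D(\pi)/\theta+\eta\bar D$. Each $z_i$ is Gaussian, with $|\mathbb Ez_i|\le2/\gamma$ and $\mathrm{sd}(z_i)\le2\Gamma'/\gamma$.

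A standard normal variable exceeds $s\ge0$ in modulus with probability at most $e^{-s^2/2}$. Hence $\Pr(|z_i|>1)\le\delta/M$, and a union bound completes the proof. ∎

### F. Infinite Horizon

Now let $T=\infty$ and let the plant be time-invariant, as in [1], with the same $n_c$ constraints at each step. The scenario remains arbitrary. We use the stationary $K$ and $W$ in $D_k$.

**Corollary 1 (Receding Horizon).** *Let $(A,B)$ be controllable and $Q\succ0$. Given $\bar X,\bar D>0$ and $\eta\in(0,1)$, there are a prediction horizon $N$ and a separated controller with the following property. Let $\gamma=2+3\Gamma$, with $\Gamma$ from (8) for $M=2Nn_c$. Suppose that, in some scenario, a policy $\pi$ satisfies (2) at scale $1/\gamma$, $\mathbb E|x(k)|^2\le\bar X^2$ and $D_k(\pi)\le\bar D$ at all times. Then the controller satisfies the individual chance constraints at scale $1$ at all times. Its long-run average cost exceeds that of $\pi$ by at most $11\eta\bar D$.*

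*Proof.* Let $N>n_x$, the state dimension. Require each response at time $t$ to vanish for $k\ge t+N$, and the nominal trajectory to vanish for $k\ge N$. By controllability, the sets $\mathcal A_t$ remain nonempty and affine.

Split time into blocks of $N$ steps and restart (10) in each block, with $b_i=2/(c_i\gamma)$ and cost budget $8N\bar D$. Use $b_0=2/\gamma$. The responses of a block affect at most $M=2Nn_c$ constraints.

We shorten the responses (14) of $\pi$. Let $N_1=N-n_x$ and $a_j=\max\{1-j/N_1,0\}$, and choose $K_{\rm d}$ with $(A+BK_{\rm d})^{n_x}=0$. Set $Z_{t|t}=0$ and

$$Z_{k+1|t}=(A+BK_{\rm d})Z_{k|t}+(a_{k-t}-a_{k+1-t})\tilde X_{k+1|t}.$$

The pair $(a_{k-t}\tilde X_{k|t}+Z_{k|t},\ a_{k-t}\tilde U_{k|t}+K_{\rm d}Z_{k|t})$ satisfies (6) and vanishes for $k\ge t+N$. Since $\sum_t|\tilde X_{k|t}|^2\le\bar X^2$, we have $(\sum_t|Z_{k|t}|^2)^{1/2}\le C\bar X/N_1$, where $C$ depends only on the plant. The mean trajectory is shortened in the same way.

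Since $\gamma=O(\sqrt{\ln N})$, we can fix $N$ so large, independently of the scenario, that three conditions hold:

- The shortened mean is feasible in (9).
- The shortened responses respect the budgets $b_i$.
- Their cost at time $k$ is at most $(\sqrt{D_k(\pi)}+\eta\sqrt{\bar D})^2\le D_k(\pi)+3\eta\bar D\le4\bar D$.

Lemma 1 now applies in every block. Each constraint is affected by at most two blocks, so $\mathrm{Var}\,z_i\le2\Gamma^2b_i^2$. This gives (2) at scale $1$. Each block loses at most $8N\eta\bar D$ in cost, so the long-run average of $D_k$ exceeds that of $\pi$ by at most $11\eta\bar D$.

Finally, the closed-loop $D_k$ are bounded and $A+BK$ is stable, so the second moments of the state are bounded. The boundary terms in the completion of squares thus vanish on average, and the same bound holds for the quadratic cost. ∎

## IV. Relation to Unconstrained LQG

The price $f$ vanishes on $[0,1]$. As a result, the classical separation principle is recovered exactly when the constraints are loose enough. This is a sensor-independent counterpart of [1, Thm. 2].

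**Theorem 3 (LQG Recovery).** *Consider the design of Theorem 1 or Theorem 2. In every scenario in which the LQG controller satisfies the respective specification at scale $1/\gamma$, the control law (11) gives $u(k)=K_k\hat x(k)$ for all $k$.*

*Proof.* Under LQG we have $|\mathbb Ez_i|\le b_0$ and $\mathrm{sd}(z_i)\le b_i$. For (2) this is immediate. For (3), note that a Gaussian variable lying in $[-\rho,\rho]$ with probability at least $0.9$ has absolute mean and standard deviation at most $\rho$.

The LQG mean trajectory has objective zero in (9), so it is the unique solution. The LQG responses (14) satisfy $\tilde d_0^t=0$ and $\sum_t|\tilde d_i^t|^2\le1$. Suppose that $d^s=\tilde d^s$ for all $s<t$. Then $S_i^{t-1}+|\tilde d_i^t|^2\le1$, so $\tilde d^t$ has objective zero in (10) and $d^t=\tilde d^t$. By induction, $U_{k|t}=K_kX_{k|t}$ for all $k$ and $t$. ∎

## V. Worst-Case Examples

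We now show that no separated controller, linear or not, does asymptotically better. The lower bounds do not use the cost requirement of Definition 2.

**Theorem 4 (Price of Separation).** *Fix $\eta\in(0,1)$. Over time-varying plants of arbitrary dimension, as $M\to\infty$, the price of separation is*

*(a) $(1+o(1))\sqrt{\tfrac12\ln M}$ for the individual specification (2);*

*(b) $\Theta(\ln M)$ for the joint specification (3), uniformly in $\delta\in[1/M,1/10]$.*

*The lower bounds hold even if all noise covariances are known and only the matrices $C_k$ vary between scenarios.*

The upper bounds are Theorems 1 and 2. Both lower bounds use plants of the following form.

There are finitely many *channels* $e$, each assigned to a *stage*. The initial state contains an independent centered Gaussian $G_e$ for each channel. The remaining state coordinates start at zero and store the inputs. Thus $A_k=I$, and $B_k$ writes each input into its own register. We take $w_x=0$, $w_y=0$ and identity cost weights. The constraints act on the state after the last stage.

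Each stage has two time steps, and the scenario selects one *active* channel in it.

1. In the first step, the sensor reveals $G_e$ for all channels of the stage except the active one. An *early input* $a_e$ is then applied to each channel of the stage.
2. In the second step, the sensor reveals the active $G_e$. The *late inputs* of the stage are then applied.

For the active channel, $a_e$ is independent of $G_e$. Moreover, a separated controller chooses all inputs of a stage without knowing the later active channels. There are finitely many scenarios, so we can take $\bar D$ larger than the excess cost of every benchmark below. Trivial constraints can be added to increase $M$.

### A. Individual Constraints

*Proof of Theorem 4(a).* Take a rooted tree of depth $n$ in which each inner node has $n$ children, numbered $1,\dots,n$. The stages are the pairs $(\tau,j)$, ordered by $\tau=1,\dots,n$ and, for fixed $\tau$, by $j=n,n-1,\dots,2$.

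A channel $e$ of stage $(\tau,j)$ consists of a node at depth $\tau-1$ and a set $\mathcal C\subseteq\{1,\dots,n\}$ of $j$ of its children. Its *support* is the set of leaves below these children, and its *label* is $(\tau,\mathcal C)$. The scalar $G_e$ has variance

$$\sigma_j^2=\sigma^2\,\frac{2j-1}{2j^2}.$$

The late input $v_e$ is a vector on the support with zero sum. The channel's effect on a leaf $\ell$ is

$$r_e(\ell)=G_e-a_e+v_e(\ell)$$

on the support, and zero elsewhere.

There are at most $n2^n$ labels. Choose a Hadamard matrix $H$ of order $n_H\le n2^{n+1}$, that is, a $\pm1$ matrix with orthogonal columns. Assign a distinct column to each label. The constraints are

$$z_{\ell,s}=\sum_eH_{s,\mathrm{label}(e)}\,r_e(\ell),\qquad s=1,\dots,n_H .$$

Their number is at most $M_n:=n^{n+1}2^{n+1}$. Channels whose supports share a leaf have different labels, so

$$\frac1{n_H}\sum_s\mathrm{Var}\,z_{\ell,s}=\sum_e\mathrm{Var}\,r_e(\ell).\tag{17}$$

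This identity prevents one channel from canceling the variance of another.

A scenario follows a path from the root to a leaf $\ell^*$. At each node of the path it ranks the children from $1$ to $n$, and it continues to the child of rank $1$. The active channel of stage $(\tau,j)$ consists of the path node at depth $\tau-1$ and its children of rank at most $j$.

*Benchmark.* For inactive channels, choose $a_e=G_e$ and $v_e=0$. For an active channel, choose $a_e=0$, and choose $v_e$ such that

$$r_e(\ell)=\frac{2(m-1)}{j-1}\,G_e$$

below the child of rank $m\le j$. This is admissible because the coefficients average to $1$.

Rank $1$ receives nothing. A leaf is therefore affected only at the node where it leaves the path. If it leaves through rank $m\ge2$, then $\mathbb Ez_{\ell,s}=0$ and

$$\mathrm{Var}\,z_{\ell,s}=\sum_{j=m}^n\frac{4(m-1)^2\sigma_j^2}{(j-1)^2}=2\sigma^2(m-1)^2\sum_{j=m}^n\Big(\frac1{(j-1)^2}-\frac1{j^2}\Big)\le2\sigma^2 .$$

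Take all $c_i=c$ and $\sigma=1/(\sqrt2\,c\gamma)$. Then the benchmark satisfies (2) at scale $1/\gamma$ in every scenario.

*Separated controller.* Suppose that a separated controller satisfies (2) at scale $1$ in every scenario. By (17), all $r_e(\ell)$ have finite variance. For an active channel of stage $(\tau,j)$, let

$$\alpha_e(\ell)=\mathbb E[r_e(\ell)G_e]/\sigma_j^2 .$$

Then $\mathrm{Var}\,r_e(\ell)\ge\sigma_j^2\alpha_e(\ell)^2$. The average of $\alpha_e$ over the support is $1$, because $v_e$ has zero sum and $a_e$ is independent of $G_e$. Furthermore, $\alpha_e$ depends only on the active channels up to the current stage.

Draw all rankings independently and uniformly. Given the active channels so far, $\ell^*$ is uniform on the current support. Hence $\alpha_e(\ell^*)^2$ has conditional mean at least $1$. Summing over the stages and using (17), we find a scenario and an index $s$ with

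$$\mathrm{Var}\,z_{\ell^*,s}\ge n\sum_{j=2}^n\sigma_j^2\ge\sigma^2n(\ln n-1).$$

This variance is at most $1/c^2$, so $\gamma^2\ge\frac12n(\ln n-1)$.

Given $M$, take the largest $n$ with $M_n\le M$. Then $\ln M=(1+o(1))\,n\ln n$, which proves (a). ∎

### B. Joint Constraint

We use Kashin's theorem [17]. There is a universal constant $c_0>0$ such that, for every even $p$, some subspace $\mathcal V\subset\mathbb R^p$ of dimension $p/2$ satisfies $\|\phi\|_1\ge c_0\sqrt p\,|\phi|$ for all $\phi\in\mathcal V$.

Let $G\sim\mathcal N(0,\sigma^2I_p)$. We need two estimates. First, by duality,

$$\min_{q\in\mathcal V^\perp}\|G-q\|_\infty=\max_{\phi\in\mathcal V\setminus\{0\}}\frac{\langle G,\phi\rangle}{\|\phi\|_1}\le\frac{|G|}{c_0\sqrt p}.$$

The Chernoff bound $\Pr(|G|^2>2p\sigma^2)\le(2/e)^{p/2}$ therefore gives

$$\Pr\Big(\min_{q\in\mathcal V^\perp}\|G-q\|_\infty>\frac{\sqrt2\,\sigma}{c_0}\Big)\le(2/e)^{p/2}.\tag{18}$$

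Second, for every fixed $a\in\mathbb R^p$,

$$\Pr\Big(\min_{q\in\mathcal V^\perp}\|G-a-q\|_1\le\frac{\sigma p}{200}\Big)\le2^{-p/2}.\tag{19}$$

Indeed, on this event the projection of $(G-a)/\sigma$ onto $\mathcal V$ lies in a fixed symmetric polytope, spanned by $2p$ points of norm at most $p/200$. This polytope is covered by at most $4^p$ simplices, each spanned by the origin and $p/2$ of these points. Each simplex has volume at most $(p/200)^{p/2}/(p/2)!\le(e/100)^{p/2}$. The standard normal density on $\mathcal V$ is at most $1$, and $16e/100<\frac12$, which proves (19).

*Proof of Theorem 4(b).* Take a binary tree of depth $n$ and let $p=2n^2$. The channels of stage $\tau$ are the nodes at depth $\tau-1$, with $G_e\sim\mathcal N(0,\sigma^2I_p)$. The late inputs are $q_e\in\mathcal V^\perp$ and $v_e\in\mathbb R^p$. The two children of $e$ receive the vectors

$$r_e^\pm=G_e-a_e-q_e\pm v_e .$$

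For a leaf $\ell$, let $r_1(\ell),\dots,r_n(\ell)$ be the vectors received along its path from the root. The constraints are

$$z_{\ell,m,s}=\sum_{\tau=1}^ns_\tau\,[r_\tau(\ell)]_m,\qquad m=1,\dots,p,\quad s\in\{\pm1\}^n .$$

Their number is $M_n:=2n^24^n$, and

$$\max_{m,s}|z_{\ell,m,s}|\ge\frac1p\sum_\tau\|r_\tau(\ell)\|_1 .\tag{20}$$

Given $M$, take the largest $n$ with $M_n\le M$. A scenario is a path from the root to a leaf $\ell^*$, and its inner nodes are the active channels.

*Benchmark.* Cancel all inactive channels with their early inputs. For an active channel, take $a_e=0$, and let $q_e$ be the minimizer of $\|G_e-q_e\|_\infty$ with least Euclidean norm. Choose $v_e$ so that the child on the path receives $0$ and its sibling receives $2(G_e-q_e)$.

Each leaf receives at most one nonzero vector. By (18), all $|z_{\ell,m,s}|\le3\sigma/c_0$, except with probability at most $n(2/e)^{n^2}$. For large $M$ this is below $1/M\le\delta$. With $\sigma=c_0/(3\gamma)$, the benchmark satisfies (3) at scale $1/\gamma$ in every scenario.

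*Separated controller.* Draw the path uniformly, and apply (19) conditionally on $a_e$. Except with probability at most $n2^{-n^2}$, every active channel satisfies

$$\max\{\|r_e^+\|_1,\|r_e^-\|_1\}\ge\|G_e-a_e-q_e\|_1>\frac{\sigma p}{200}.$$

The next node of the path is chosen by a fair coin that is independent of all earlier events and of $r_e^\pm$. Break ties in a fixed way. The number of stages in which the path takes the child with the larger norm is then binomial with parameters $n$ and $\frac12$. It is at least $n/4$ with probability tending to one.

By (20), there is therefore a scenario in which, with probability $1-o(1)$,

$$\max_{m,s}|z_{\ell^*,m,s}|>\frac{n\sigma}{800}=\frac{c_0\,n}{2400\,\gamma}.$$

Satisfying (3) at scale $1$ thus requires $\gamma>c_0n/2400$ for large $M$. Since $n=\Theta(\ln M)$, this proves (b). ∎

## VI. Conclusion

Under two-sided linear constraints, the controller can still be designed independently of the sensor, provided some constraint margin is given up. For a fixed cost tolerance, the necessary and sufficient factor is asymptotically $\sqrt{\frac12\ln M}$ for individual constraints in mean–standard deviation form. For a joint chance constraint with risk in $[1/M,1/10]$, it is of order $\ln M$. One convex SMPC scheme attains both bounds, and it reduces to LQG whenever LQG satisfies the shrunk constraints.

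The lower bounds use time-varying plants of growing dimension. The exact price for time-invariant plants, and the case of state-dependent sensors, remain open.
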